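\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{secthm}{Theorem}[section]
\newtheorem{seclem}{Lemma}[section]
\newtheorem{secrem}{Remark}[section]
\newtheorem{seccor}{Corollary}[section]
\newtheorem{secdefn}{Definition}[section]
\newtheorem{oldthm}{Theorem}
\renewcommand{\theoldthm}{\Alph{oldthm}}
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\e{\varepsilon}
\def\bP{\overline{\Phi}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\med}{med}

\begin{document}

\title[Sharp Rates for Partial Maxima]{Sharp Rates for Partial Maxima of I.I.D. Gaussian Vectors and Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the possible rates in the strong law for partial maxima of norms of i.i.d. centered Gaussian vectors in separable Banach spaces. For a centered Gaussian compact self-adjoint operator of weak variance one, we show that the tail of the norm is asymptotic to $Cu^{\kappa-1}(\log u)^me^{-u^2/2}$ with $\kappa$ rational, and that the values $\kappa<1$ which occur are exactly $0,\frac12,\frac23,\frac34,\dots$. The error in the strong law is then $O(\log\log n/\sqrt{\log n})$, and this order is sharp. In a separable $C^*$-algebra that is not isomorphic to an algebra of compact operators, the error can tend to zero arbitrarily slowly.
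\end{abstract}

\maketitle

\section{Introduction}

The largest of $n$ independent standard normal variables is close to $\sqrt{2\log n}$, and the size of the difference has long been known. Kuelbs and Zinn \cite{KZ} showed that the same centering serves for norms of Banach-valued Gaussian vectors, and applied this to medians and to spectral radii of Gaussian operators. Here we find how much more can be said in the i.i.d. case. We begin with the results to which ours should be compared.\\

{\bf Notation}: We put $Lx=\max\{\log x,1\}$. The variables $Z,Z_i,Z_{ji}$ are independent and standard normal, and $\bP(u)=\Pr(Z>u)$. A centered Gaussian vector $X$ in a real separable Banach space is \emph{normalized} if its weak variance $\Gamma^2=\sup_{\|f\|^*\le1}\E f^2(X)$ equals one. We write $f\asymp g$ when $cg\le f\le Cg$ for positive constants $c,C$, whose values may change from line to line.

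\begin{oldthm}\label{A} (Pickands \cite{Pi}) With probability one, the sequence
\[
\frac{\sqrt{2Ln}}{LLn}\big[\max_{k\le n}Z_k-\sqrt{2Ln}\big]
\]
has lower limit $-\frac12$ and upper limit $\frac12$.
\end{oldthm}

\begin{oldthm}\label{B} (Goodman \cite{Go}; Kuelbs and Zinn \cite[Corollary 2.2, Proposition 2]{KZ}) If $X_1,X_2,\dots$ are independent copies of a normalized Gaussian vector and $M_n=\max_{k\le n}\|X_k\|$, then $M_n-\sqrt{2Ln}\to0$ with probability one, and $\med(M_n)-\sqrt{2Ln}\to0$.
\end{oldthm}

For self-adjoint operators Theorem \ref{B} is a law for spectral radii \cite[Corollary 4.2]{KZ}. It reads the same whether or not the operators are compact. We will see that the rates in the two cases are quite different.

The rate depends on the tail $\Psi(u)=\Pr(\|X\|>u)$. For normalized $X$,
\begin{equation}\label{tal}
2\bP(u)\le\Psi(u)\le\exp\{-u^2/2+o(u)\}.
\end{equation}
The lower bound is immediate, and the upper bound is due to Talagrand \cite{Ta}. The term $o(u)$ is known to admit no universal improvement (see \cite{Ta} and \cite[Section 12]{Li95}), so the absence of a universal rate is not new. What we add for general spaces is a necessary and sufficient condition for a function to be asymptotic to such a tail.

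Our main result is for compact self-adjoint operators. With no assumption on the covariance other than $\Gamma=1$, the constants $\mp\frac12$ of Theorem \ref{A} become $(\kappa\mp1)/2$ for a rational $\kappa\ge0$. The negative values of the lower constant are exactly $-\frac12,-\frac14,-\frac16,\dots$, and they are attained by random Hankel matrices.

Exact tails were known for Hilbert norms \cite{Hw}, for diagonal measures on $\ell_p$ with $p>2$ \cite{Lin}, and for particular matrix ensembles (see for example \cite{Ba}). The passage from the Laplace transform to the tail is an idea of Lifshits \cite{Li94}. Gaussian Laplace integrals with a smooth degenerate phase are reduced to finite dimensions in \cite{ER} and \cite{AS}. For matrices of a fixed size, the form of our asymptotics is also what the theory of such integrals leads one to expect. However, the operator norm is not smooth where the extreme eigenvalue is multiple, and we must allow such points in infinite dimensions. The restriction on small exponents is proved by blowing up the parameter space, a method applied to analytic families of symmetric matrices by Kurdyka and Paunescu \cite{KP}. We have not found this restriction in the literature, even for matrices.

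Section \ref{general} describes the possible tails, medians and rates in Banach spaces. Section \ref{compact} contains the theorem on compact operators, the examples, and an application to $C^*$-algebras. The properties of compact Gaussian operators on which that theorem rests are proved in Section \ref{props}.

\section{Rates for Partial Maxima of Sequences}\label{general}

In this section $X$ is a normalized Gaussian vector in a separable Banach space $B$. We use three standard facts, which can be found in \cite{LT} and \cite{Li95}. First, we may write $X=\sum_iZ_ie_i$, an almost surely convergent series, and $x\mapsto\sum_ix_ie_i$ is a compact operator of norm one from $\ell_2$ to $B$. Second, if $q$ is a continuous seminorm and $q(\sum_ix_ie_i)\le\sigma|x|$ on $\ell_2$, then
\begin{equation}\label{conc}
\Pr(|q(X)-\E q(X)|>s)\le2e^{-s^2/(2\sigma^2)}.
\end{equation}
Third, by Ehrhard's inequality \cite{Eh}, $u\mapsto\bP^{-1}(\Pr(N(X)>u))$ is concave for every continuous convex function $N$.

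In particular $\bP^{-1}\circ\Psi$ is a concave increasing bijection from $(0,\infty)$ to $\R$. Its inverse $Q$ is convex, and $\|X\|$ has the law of $Q(Z)$.

Let $\mathcal D$ be the class of convex functions $\delta:[0,\infty)\to[0,\infty)$ with limit zero at infinity. These functions are non-increasing, and their right derivatives satisfy
\begin{equation}\label{slope}
|\delta'(z)|\le2\delta(z/2)/z=o(1/z).
\end{equation}
We denote by $\mathbf c$ the space of convergent real sequences with the sup-norm.

\begin{secthm}\label{all}
(a) For every normalized Gaussian vector $X$ there is $\delta\in\mathcal D$ with
\begin{equation}\label{tail}
\Pr(\|X\|>z+\delta(z))\sim\Pr(|Z|>z),\qquad z\to\infty.
\end{equation}
(b) For every $\delta\in\mathcal D$ there is a normalized Gaussian vector $X$ in $\mathbf c$ satisfying (\ref{tail}).
\end{secthm}

\begin{seccor}\label{rates}
Let $M_n$ be as in Theorem \ref{B}, let $\delta\in\mathcal D$ satisfy (\ref{tail}), and let $\beta_n$ be the median of $\max_{k\le n}|Z_k|$. Then
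\begin{equation}\label{medians}
\med(M_n)=\beta_n+\delta(\sqrt{2Ln})+o(1/\sqrt{Ln}),
\end{equation}
and with probability one
\[
\frac{\sqrt{2Ln}}{LLn}\big[M_n-\sqrt{2Ln}-\delta(\sqrt{2Ln})\big]
\]
has lower limit $-\frac12$ and upper limit $\frac12$. Every $\delta\in\mathcal D$ occurs.
\end{seccor}

\begin{secrem}
With $Z$ in place of $|Z|$, part (a) follows at once from Ehrhard's inequality and (\ref{tal}). For suprema of Gaussian processes with arbitrary means, Ehrhard's concavity is the only constraint on the law; see \cite{Bo}. For norms of centered vectors it is not, because of the factor $2$ in (\ref{tal}). Ehrhard's inequality for symmetric sets fails if the law of $Z$ is replaced by that of $|Z|$ (see \cite{Liv}). Part (a) says that this version holds asymptotically for large dilates of a fixed ball.
\end{secrem}

\begin{proof}[Proof of Theorem \ref{all}(a)]
For $f\in B^*$ let $\sigma^2(f)=\sum_if^2(e_i)$. By compactness there is $d\ge2$ with $\sum_{i>d}f^2(e_i)\le1/4$ whenever $\|f\|^*\le1$. Let $\theta$ be uniform on the unit sphere of $\R^d$, and put $v=\sum_{i\le d}\theta_ie_i$. We first show that
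\begin{equation}\label{line}
\E_\theta\Pr(\dist(X,\R v)>u)=o(\Psi(u)).
\end{equation}

Fix $\e\in(0,1)$ and let
\[
q(x)=\sup\{f(x):\|f\|^*\le1,\ \sigma^2(f)\le1-\e^2/4\}.
\]
By (\ref{conc}), $\Pr(q(X)>u)=o(\bP(u))$. Suppose $q(x)\le u<\|x\|$, and fix $f$ in the dual unit ball with $f(x)>u$. If $\dist(x,\R v)>u$, the Hahn-Banach theorem gives $f'$ in that ball with $f'(x)>u$ and $f'(v)=0$. Both $f$ and $(f+f')/2$ exceed $u$ at $x$, so both have variance greater than $1-\e^2/4$. The parallelogram law gives $\sigma(f-f')\le\e$, and therefore $|f(v)|\le\e$. Since $\sum_{i\le d}f^2(e_i)\ge1/2$, the last event has $\theta$-probability at most $\Pr(|\theta_1|\le2\e)$. By Fubini's theorem the left side of (\ref{line}) is at most $\Pr(|\theta_1|\le2\e)\Psi(u)+o(\bP(u))$. Letting $\e\to0$ proves (\ref{line}).

Now consider the convex function $N_\theta(x)=\inf_{\tau\ge0}\|x+\tau v\|$, and let $\Psi_\theta(u)=\Pr(N_\theta(X)>u)$. As $\tau\mapsto\|x+\tau v\|$ is convex, the larger of $N_\theta(x)$ and $N_\theta(-x)$ is $\|x\|$, and the smaller is $\dist(x,\R v)$. By symmetry,
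\[
2\Psi_\theta(u)=\Psi(u)+\Pr(\dist(X,\R v)>u).
\]
Put $G_\theta=\bP^{-1}(\Psi_\theta)$ and $G_*=\bP^{-1}(\Psi/2)$. Each $G_\theta$ is concave, and hence so is $G=\E_\theta G_\theta$. By (\ref{tal}), $G_*(u)=u+o(1)$, and $u/2\le G_\theta(u)\le G_*(u)$ for all $\theta$ when $u$ is large. Since $-(\log\bP)'(z)\ge z$, (\ref{line}) yields
\[
0\le G_*(u)-G(u)\le\frac2u\,\E_\theta\log\frac{2\Psi_\theta(u)}{\Psi(u)}=o(1/u).
\]
Thus $\Psi(u)\sim2\bP(G(u))$. The inverse of $G$ has the form $z+\delta(z)$ on a half-line, with $\delta$ convex and tending to zero. An affine extension to $[0,\infty)$ belongs to $\mathcal D$ and satisfies (\ref{tail}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{all}(b)]
If $\delta$ vanishes eventually, take $X=(Z,Z,\dots)$. Otherwise $\delta'<0$ everywhere. Put
\[
h(z)=z+\delta(z),\qquad a_j=1+\delta'(j),\qquad b_j=\delta(j)-j\delta'(j).
\]
By (\ref{slope}), $a_j\to1$ and $b_j\to0$. We use only the integers $j\ge j_0$, where $j_0\ge1$ is so large that $\frac12\le a_j<1$ and $0<b_j\le1$. Convexity gives $h(z)\ge a_jz+b_j$ for all $z\ge0$, and
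\begin{equation}\label{tangent}
h(z)\le a_jz+b_j+|\delta'(j)|,\qquad j\le z\le j+1.
\end{equation}
The number
\[
c_j=\inf_{z\ge1}z^{-1}\big[h(z)-a_jz-b_j+a_jz^{-2}\big]
\]
is positive, being the infimum of a positive continuous function with limit $1-a_j>0$. Choose $N_j$ so large that $\sigma_j=1/\E\max_{i\le N_j}|Z_{ji}|$ satisfies
\[
\sigma_j^2\le\min\{1-a_j^2,\ c_j^2/(2j),\ j^{-6}\}.
\]
By (\ref{conc}), $R_j=\sigma_j\max_{i\le N_j}|Z_{ji}|$ tends to one almost surely.

Let $X$ list the variables $a_jZ\pm b_j\sigma_jZ_{ji}$, $i\le N_j$, in order of increasing $j$. This sequence converges to $Z$, and the supremum of its variances is one. So $X$ is a normalized Gaussian vector in $\mathbf c$, and
\[
\|X\|=\sup_j(a_j|Z|+b_jR_j).
\]
If $z\ge1$, $|Z|\le z-z^{-2}$ and $\|X\|>h(z)$, then $R_j-1>c_jz$ for some $j$. Hence
\[
\Pr(\|X\|>h(z))\le2\bP(z-z^{-2})+2\sum_{j\ge1}e^{-jz^2}\sim2\bP(z).
\]
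In the other direction, take $j=\lfloor z\rfloor$. By (\ref{tangent}), (\ref{conc}) and (\ref{slope}),
\[
\Pr(\|X\|>h(z))\ge\Pr(R_j\ge1-j^{-2})\Pr\big(|Z|>z+2|\delta'(j)|+2j^{-2}\big)\sim2\bP(z).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{rates}]
Applying (\ref{tail}) at the points $z+(\log2\pm\e)/z$ and using (\ref{slope}), we get
\[
Q(z)=z+\delta(z)+(\log2+o(1))/z.
\]
The sequence $\{M_n\}$ has the law of $\{Q(\max_{k\le n}Z_k)\}$. By (\ref{slope}), $\delta(z_n)=\delta(\sqrt{2Ln})+o(1/\sqrt{Ln})$ whenever $z_n-\sqrt{2Ln}$ is bounded. The almost sure statement now follows from Theorem \ref{A}. Comparing with the case $X=Z$, $\delta=0$ gives (\ref{medians}), and the last assertion is Theorem \ref{all}(b).
\end{proof}

\section{Compact Gaussian Operators and Applications}\label{compact}

Let $H$ be a separable real or complex Hilbert space. The compact self-adjoint operators on $H$ form a real separable Banach space under the operator norm, which for them equals the spectral radius.

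\begin{secthm}\label{main}
Let $A$ be a normalized Gaussian vector in this space.\\
(a) There are $C>0$, a rational number $\kappa\ge0$ and an integer $m\ge0$ such that
\begin{equation}\label{exact}
\Pr(\|A\|>u)\sim Cu^\kappa(\log u)^m\,\bP(u),\qquad u\to\infty.
\end{equation}
(b) If $\kappa<1$, then $m=0$ and $\kappa=1-1/k$ for some integer $k\ge1$.\\
(c) For every integer $k\ge1$, the pair $(\kappa,m)=(1-1/k,0)$ is attained by the $k\times k$ matrix
\begin{equation}\label{hankel}
\Big(\frac{Z_{i+j}}{\sqrt{i+j+1}}\,I(i+j<k)\Big)_{0\le i,j<k}.
\end{equation}
The pairs $(k,0)$ and $(1,1)$ are also attained by real symmetric matrices.
\end{secthm}

\begin{seccor}\label{oprate}
Let $A_1,A_2,\dots$ be independent copies of the operator in Theorem \ref{main}, and let $M_n=\max_{k\le n}\|A_k\|$. With probability one,
\begin{align*}
\liminf_{n\to\infty}\frac{\sqrt{2Ln}}{LLn}[M_n-\sqrt{2Ln}]&=\frac{\kappa-1}2,\\
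\limsup_{n\to\infty}\frac{\sqrt{2Ln}}{LLn}[M_n-\sqrt{2Ln}]&=\frac{\kappa+1}2.
\end{align*}
As $H$ and $A$ vary, the negative values of the lower limit are exactly the numbers $-1/(2k)$, $k\ge1$.
\end{seccor}

\begin{secrem}
Thus the error is always $O(LLn/\sqrt{Ln})$ and never $o(LLn/\sqrt{Ln})$, and its constant has no universal bound. Compactness cannot be weakened to ``scalar plus compact'', since $\mathbf c$ acts diagonally on $\ell_2$ by operators of that kind. For instance, taking $\delta(z)=\kappa z^{-1}\log z$ for large $z$ in Theorem \ref{all}(b) gives (\ref{exact}) with any real $\kappa\ge0$. We do not determine which rationals $\kappa>1$ occur for compact operators.
\end{secrem}

\begin{proof}[Proof of Theorem \ref{main}]
Let
\begin{equation}\label{W}
W(u)=\E\exp\{u\|A\|-u^2/2\}.
\end{equation}
Lemma \ref{laplace} shows that $W(u)\sim Cu^\kappa(\log u)^m$, and Lemma \ref{tauber} turns this into (a). Part (b) is Lemma \ref{quant}.

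For (c), consider a normalized matrix $A(Z_1,\dots,Z_d)$, where $A(x)$ is linear in $x\in\R^d$. For a unit vector $h$ define $t(h)\in\R^d$ by $\langle t(h),x\rangle=\langle A(x)h,h\rangle$, and let $\Delta(h)^2=1-|t(h)|^2$. Then
\[
W(u)=\frac{u^d}{(2\pi)^{d/2}}\int_{\R^d}e^{-u^2\phi(x)^2/2}\,dx,
\]
where
\[
\phi(x)^2=1+|x|^2-2\|A(x)\|=\min_{|h|=1,\,\pm}\big[\Delta(h)^2+|x\pm t(h)|^2\big].
\]
Let $N(\e)$ be the least number of balls of radius $\e$ covering $\{\pm t(h):\Delta(h)\le\e\}$. The $\e$-neighborhood of this set lies between $\{\phi\le\e\}$ and $\{\phi\le2\e\}$, and has volume $\asymp\e^dN(\e)$. So if $N(\e)\asymp\e^{-\kappa}|\log\e|^m$ for small $\e$, then $W(u)\asymp u^\kappa(\log u)^m$. It remains to compute $N(\e)$ in three cases.

The matrix (\ref{hankel}) is a scalar if $k=1$, so let $k\ge2$. Put $h_n=0$ for $n\ge k$. Then
\[
\Delta(h)^2=\sum_{i,j<k}h_i^2h_j^2-\sum_{n<k}\frac1{n+1}\Big(\sum_{i+j=n}h_ih_j\Big)^2
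\asymp\sum_{i,j<k}(h_ih_j-h_0h_{i+j})^2,
\]
because each antidiagonal $i+j=n<k$ contributes the sum of the squared deviations of the numbers $h_ih_j$ from their mean. This vanishes at $(1,0,\dots,0)$, so the matrix is normalized.

There is no zero of $\Delta$ with $h_0=0$, so $|h_0|$ is bounded below when $\Delta(h)$ is small. With $y_i=h_i/h_0$ and $s=y_1$ we then have $|y_{i+1}-sy_i|\le C\Delta(h)$ for $i<k$. Hence $|y_i-s^i|\le C\Delta(h)$ for $i\le k$, and in particular $|s|^k\le C\Delta(h)$. Thus $h$ or $-h$ is within $C\Delta(h)$ of the unit vector $h(s)$ in the direction $(1,s,\dots,s^{k-1})$. Conversely, $\Delta(h(s))\le C|s|^k$. The curve $t(h(s))$ is regular at zero, since one of its coordinates is $\sqrt2\,s+O(s^3)$. Therefore $N(\e)\asymp\e^{1/k-1}$.

Next take a symmetric matrix of size $k+1$ with independent centered Gaussian entries on and above the diagonal, of variances $1$ and $\frac12$ respectively. Here $\Delta\equiv0$, and $t(h)$ is $h\otimes h$ written in an orthonormal basis. So $N(\e)\asymp\e^{-k}$.

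Finally, take this matrix with size three and replace the entries $(1,2)$ and $(2,1)$ by zero. Then $\Delta(h)=\sqrt2\,|h_1h_2|$. The set $\{\Delta\le\e\}$ and its $\e$-neighborhood in the sphere both have area $\asymp\e|\log\e|$, and so does their part near $(0,0,1)$. The map $t$ is Lipschitz, and is bi-Lipschitz near that point. Hence $N(\e)\asymp\e^{-1}|\log\e|$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{oprate}]
Relations (\ref{tail}) and (\ref{exact}) imply that $z\delta(z)=(\kappa+o(1))\log z$. Now apply Corollary \ref{rates} and parts (b) and (c) of Theorem \ref{main}.
\end{proof}

\subsection{An Application to $C^*$-algebras}
Theorems \ref{all} and \ref{main} together identify the algebras in which the law for spectral radii has a rate.

\begin{seccor}
Let $E$ be the self-adjoint part of a nonzero separable $C^*$-algebra $\mathcal A$.\\
(a) If $\mathcal A$ is $*$-isomorphic to an algebra of compact operators, then every i.i.d. normalized Gaussian sequence in $E$ satisfies $M_n-\sqrt{2Ln}=O(LLn/\sqrt{Ln})$ with probability one.\\
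(b) Otherwise every $\delta\in\mathcal D$ occurs in (\ref{tail}) for a normalized Gaussian vector in $E$. In particular, given $\e_n\downarrow0$, there is an i.i.d. normalized Gaussian sequence in $E$ with $(M_n-\sqrt{2Ln})/\e_n\to\infty$ with probability one.
\end{seccor}

\begin{proof}
Part (a) is Corollary \ref{oprate}. For (b) we use the fact that a $C^*$-algebra is isomorphic to an algebra of compact operators if and only if no self-adjoint element has a nonzero accumulation point in its spectrum \cite[4.7.20]{Di}. So there are $a\in E$ and a strictly monotone sequence $\lambda_j\to\lambda$ in the spectrum of $a$, contained in a compact interval $I$ that omits zero. Fix a continuous $\chi:\R\to[0,1]$ with $\chi=1$ on $I$ and $\chi(0)=0$. For $x\in\mathbf c$ let $f_x$ be the continuous function which equals $x_j$ at $\lambda_j$, is affine between consecutive $\lambda_j$, and is constant beyond $\lambda_1$ and beyond $\lambda$. Then $x\mapsto(\chi f_x)(a)$ is a linear isometry of $\mathbf c$ into $E$, and Theorem \ref{all}(b) applies.

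Any function tending to zero is eventually dominated by a member of $\mathcal D$: interpolate the values $2^{-j}$ linearly along a rapidly increasing sequence. Choose $\delta$ with $\delta(\sqrt{2Ln})\ge\sqrt{\e_n}+(Ln)^{-1/4}$ for large $n$, and use Corollary \ref{rates}.
\end{proof}

\section{Properties of Compact Gaussian Operators}\label{props}

In this section $A$ is as in Theorem \ref{main}. We may regard $H$ as a real Hilbert space, and we may replace $A$ by $A\oplus(-A)$, since neither step changes norms. Write $A=\sum_iZ_iT_i$, adding zero terms if the sum is finite, and let $E$ be the closed span of the $T_i$. Every $T\in E$ now has symmetric spectrum, so
\[
\|T\|=\sup_{|h|=1}\langle Th,h\rangle.
\]
For $x\in\ell_2$ and $h,y\in H$ put
\[
A(x)=\sum_ix_iT_i,\qquad t(h,y)=(\langle T_ih,y\rangle)_{i\ge1},\qquad t(h)=t(h,h).
\]
Then $\|A(x)\|\le|x|$, $\langle A(x)h,y\rangle=\langle x,t(h,y)\rangle$ and $|t(h,y)|\le|h||y|$. For unit vectors let $\Delta(h)=(1-|t(h)|^2)^{1/2}$. The normalization says that $\inf\Delta=0$. We denote by $\Pi_d$ the projection of $\ell_2$ onto the space $\R^d$ of the first $d$ coordinates.

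\subsection{Tails and Laplace Transforms}
The first lemma is a version of the relation studied in \cite{Li94}. We give a short proof of the case we need.

\begin{seclem}\label{tauber}
If the function $W$ in (\ref{W}) grows at most polynomially, then $\Pr(\|A\|>u)\sim W(u)\bP(u)$.
\end{seclem}

\begin{proof}
Write $Q(z)=z+\gamma(z)$, with $Q$ as in Section \ref{general}. The function $\gamma$ is convex and tends to zero by (\ref{tal}), so it is nonnegative and non-increasing. A shift of $Z$ and Jensen's inequality give
\[
W(u)=\E e^{u\gamma(Z+u)}\ge e^{u\gamma(u)}\ge1.
\]
Hence $\gamma(u)=O(u^{-1}\log u)$, and $\gamma'(u)=O(u^{-2}\log u)$ by (\ref{slope}). The event $\{Z+u<u/4\}$ contributes at most $\exp\{uQ(u/4)-u^2/2\}\to0$ to the expectation, as one sees by undoing the shift. Off this event,
\[
u|\gamma(Z+u)-\gamma(u)|\le C|Z|u^{-1}\log u.
\]
Dominated convergence gives $W(u)\sim e^{u\gamma(u)}$. Finally, if $u=Q(z)$, then $\Pr(\|A\|>u)=\bP(z)\sim e^{(u^2-z^2)/2}\bP(u)$, and $(u^2-z^2)/2=u\gamma(u)+o(1)$.
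\end{proof}

\subsection{Reduction to Finitely Many Variables}
The unit vectors of nearly maximal variance lie close to a finite-dimensional analytic family.

\begin{seclem}\label{family}
There are a finite-dimensional sphere $S$ and a real-analytic map $\eta$ from $S$ to the unit sphere of $H$ such that for every unit vector $h$ some $w\in S$ satisfies
\[
|h-\eta(w)|+\Delta(\eta(w))\le5\Delta(h).
\]
\end{seclem}

\begin{proof}
The set $\{A(x):|x|\le1\}$ is a relatively compact set of compact operators. So there is an orthogonal decomposition $H=H_0\oplus H_1$, with $2\le\dim H_0<\infty$, such that
\begin{equation}\label{small}
|t(h,y)|\le|h||y|/10,\qquad h\in H,\ y\in H_1.
\end{equation}
Let $S$ be the unit sphere of $H_0$. For $w\in S$ and $v\in H_1$ with $|v|\le1$, put
\[
p_w(v)=|w+v|^4-|t(w+v)|^2\ge0.
\]
With $h=w+v$, the second derivative of $|t(h)|^2$ in a direction $y\in H_1$ is
\[
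8|t(h,y)|^2+4\langle t(h),t(y)\rangle\le|y|^2,
\]
by (\ref{small}) and $|h|^2\le2$. That of $|h|^4$ is at least $4|y|^2$. Thus the Hessian of $p_w$ is at least $3I$, while $|\nabla p_w(0)|\le2/5$. It follows that $p_w$ has a unique minimizer $v(w)$, that $|v(w)|<1$, and that
\[
p_w(v)\ge p_w(v(w))+\tfrac32|v-v(w)|^2.
\]
The analytic implicit function theorem shows that $v(w)$ is analytic. Let $\eta(w)=(w+v(w))/|w+v(w)|$.

Let $h=h_0+h_1$ be a unit vector. If $|h_1|\le|h_0|$, take $w=h_0/|h_0|$ and $v=h_1/|h_0|$. Then $p_w(v)\le4\Delta(h)^2$, so
\[
|h-\eta(w)|\le|v-v(w)|\le2\Delta(h),\qquad\Delta(\eta(w))\le p_w(v(w))^{1/2}\le2\Delta(h).
\]
If $|h_1|>|h_0|$, then (\ref{small}) gives $|t(h)|\le7/10$. So $5\Delta(h)\ge3$, and any $w$ will do.
\end{proof}

The next inequality takes the place of smoothness of the norm. It uses the theorem of Frisch \cite{Fr} that the ring of real-analytic functions on a compact real-analytic manifold is Noetherian.

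\begin{seclem}\label{noether}
There are $d_0$ and $C_0$ such that for all $d\ge d_0$, all $T\in E$ and all unit vectors $h,h'$,
\begin{equation}\label{key}
|\langle Th,h\rangle-\langle Th',h'\rangle|\le C_0\|T\|\big(|\Pi_d(t(h)-t(h'))|+\Delta(h)+\Delta(h')\big).
\end{equation}
\end{seclem}

\begin{proof}
For $T\in E$ the function
\[
D_T(w,w')=\langle T\eta(w),\eta(w)\rangle-\langle T\eta(w'),\eta(w')\rangle
\]
is analytic on $S\times S$. The ideal generated by all the $D_T$ is generated by finitely many of them, say $D_{U_1},\dots,D_{U_l}$. Put $D=\sum_j|D_{U_j}|$. Then $|D_T|\le C_TD$ for each $T$. Applying the uniform boundedness principle to the functionals $T\mapsto D_T(w,w')/D(w,w')$, where $D(w,w')\ne0$, we get $|D_T|\le C\|T\|D$.

Choose $d_0$ and $U_j'$ in the span of $T_1,\dots,T_{d_0}$ with $\|U_j-U_j'\|\le1/(2lC)$. Then $D\le\sum_j|D_{U_j'}|+D/2$, and hence
\[
|D_T(w,w')|\le C'\|T\|\,|\Pi_{d_0}(t(\eta(w))-t(\eta(w')))|.
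\]
On the unit sphere, $t$ is $2$-Lipschitz and $h\mapsto\langle Th,h\rangle$ is $2\|T\|$-Lipschitz. So Lemma \ref{family} gives (\ref{key}) for $d=d_0$. The right side increases with $d$.
\end{proof}

\subsection{Asymptotics of the Laplace Transform}
We call a set or a function \emph{definable} if it is globally subanalytic; see \cite{DM}. This class contains the semialgebraic functions and the restrictions of analytic functions to compact subanalytic sets. It is closed under composition and under infima over definable families, and it admits definable selections.

By the theorem of Comte, Lion and Rolin \cite{CLR}, if $\{Y_\e\}$ is a definable family of bounded subsets of $\R^d$, then $\vol(Y_\e)$ is a polynomial in positive definable functions of $\e$ and their logarithms. Definable functions of one variable have convergent Puiseux expansions. So as $\e\downarrow0$, either $\vol(Y_\e)$ is eventually zero, or
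\begin{equation}\label{clr}
\vol(Y_\e)\sim c\,\e^p|\log\e|^m
\end{equation}
with $c>0$, $p$ rational and $m\ge0$ an integer.

Put $C_1=24C_0$. The weak variance of $R=\sum_{i>d}Z_iT_i$ tends to zero as $d\to\infty$. By (\ref{conc}) we can therefore fix $d\ge\max\{d_0,2\}$ with
\begin{equation}\label{fern}
\E\exp\{C_1^2\|R\|^2\}<\infty.
\end{equation}
For $\xi\in\R^d$ and unit vectors $h$, define
\begin{gather*}
b_\xi(h)=\big(\Delta(h)^2+|\xi-\Pi_dt(h)|^2\big)^{1/2},\\
\rho(\xi)=\min_{w\in S}b_\xi(\eta(w)),\qquad V(\e)=\vol\{\rho\le\e\}.
\end{gather*}
Lemma \ref{family} shows that
\begin{equation}\label{rho}
\rho(\xi)/11\le\inf_{|h|=1}b_\xi(h)\le\rho(\xi).
\end{equation}
The function $\rho$ is definable and $1$-Lipschitz, it satisfies $\rho(\xi)\ge|\xi|-1$, and it has a zero. Thus $c\e^d\le V(\e)\le C(1+\e)^d$, and (\ref{clr}) gives
\begin{equation}\label{V}
V(\e)\sim c\,\e^{d-\kappa}|\log\e|^m,\qquad\e\downarrow0,
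\end{equation}
with a rational $\kappa\in[0,d]$ and an integer $m\ge0$.

\begin{seclem}\label{laplace}
With $\kappa$ and $m$ as in (\ref{V}), $W(u)\sim Cu^\kappa(\log u)^m$ for some $C>0$.
\end{seclem}

\begin{proof}
Choose a minimizer $w(\xi)$ for $\rho(\xi)$ definably, and put
\[
h_\xi=\eta(w(\xi)),\qquad r_\xi=(I-\Pi_d)t(h_\xi),\qquad x_\xi=\xi+r_\xi.
\]
In (\ref{W}), condition on $(Z_1,\dots,Z_d)=u\xi$ and shift $(Z_i)_{i>d}$ by $ur_\xi$. Since $\sum_{i>d}Z_i(r_\xi)_i=\langle Rh_\xi,h_\xi\rangle$, the Cameron-Martin formula gives
\begin{equation}\label{CM}
W(u)=\frac{u^d}{(2\pi)^{d/2}}\,\E\int_{\R^d}e^{J(u,\xi)}\,d\xi,
\end{equation}
where
\begin{align}
J(u,\xi)&=u^2\|A(x_\xi)+R/u\|-u\langle Rh_\xi,h_\xi\rangle-\frac{u^2}2(1+|x_\xi|^2)\label{J}\\
&=\sup_{|h|=1}\Big[u\big(\langle Rh,h\rangle-\langle Rh_\xi,h_\xi\rangle\big)-\frac{u^2}2\big(\Delta(h)^2+|x_\xi-t(h)|^2\big)\Big].\notag
\end{align}
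By (\ref{key}) and (\ref{rho}),
\[
|\langle Rh,h\rangle-\langle Rh_\xi,h_\xi\rangle|\le2C_0\|R\|(b_\xi(h)+\rho(\xi))\le C_1\|R\|b_\xi(h).
\]
So the expression in square brackets is at most $K-u^2b_\xi(h)^2/4$, where $K=C_1^2\|R\|^2$. Using (\ref{rho}) again, and taking $h=h_\xi$ for the lower bound, we obtain
\begin{equation}\label{sandwich}
-u^2\rho(\xi)^2/2\le J(u,\xi)\le K-u^2\rho(\xi)^2/484.
\end{equation}

Let $Y(u,s)=\{\xi:J(u,\xi)\ge-s\}$ and $\ell(u)=u^{\kappa-d}(\log u)^m$. Then
\begin{equation}\label{layers}
\int_{\R^d}e^{J(u,\xi)}\,d\xi=\int_\R e^{-s}\vol Y(u,s)\,ds.
\end{equation}
For $u\ge3$ and $\lambda\ge1$ we have $V(\lambda/u)\le C\lambda^d\ell(u)$. This follows from (\ref{V}) if $\lambda/u\le1/2$, and from $V(\e)\le C(1+\e)^d$ otherwise. By (\ref{sandwich}), $Y(u,s)$ is empty for $s<-K$, and
\begin{equation}\label{dom}
\vol Y(u,s)\le C(1+s+K)^{d/2}\ell(u),\qquad s\ge-K,
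\end{equation}
with a non-random constant $C$.

Now fix $s$ and a value of $R$. We claim that $\{Y(u,s):u\ge u_0\}$ is a definable family when $u_0$ is large. By (\ref{sandwich}) these sets lie in $\{\rho\le1/2\}$, and only the norm in (\ref{J}) needs discussion. Consider the analytic family
\[
T(z,\xi,w)=A\big(\xi+(I-\Pi_d)t(\eta(w))\big)+zR
\]
on the compact definable set where $b_\xi(\eta(w))\le1/2$ and $|z|\le1/(1+8\|R\|)$. There,
\[
\langle T\eta(w),\eta(w)\rangle\ge1-\Delta(\eta(w))^2-|\xi-\Pi_dt(\eta(w))|-\tfrac18\ge\tfrac18.
\]
So at each point of the set, $\|T\|$ is an isolated eigenvalue of finite multiplicity. Near that point the Riesz projection for a small circle around this eigenvalue is analytic, and the Gram-Schmidt process gives an analytic orthonormal basis of its range. Thus $\|T\|$ is locally the largest eigenvalue of a symmetric matrix with analytic entries. By compactness it is definable on the whole set, which proves the claim.

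By (\ref{clr}) with $\e=1/u$, the ratio $\vol Y(u,s)/\ell(u)$ has a limit in $[0,\infty]$, and the limit is finite by (\ref{dom}). Moreover,
\[
\E\int_{-K}^\infty e^{-s}(1+s+K)^{d/2}\,ds=C\,\E e^K<\infty
\]
by (\ref{fern}). Dominated convergence in (\ref{CM}) and (\ref{layers}) shows that $W(u)/(u^d\ell(u))$ has a finite limit. It is positive, since (\ref{sandwich}) gives $\int e^{J}d\xi\ge e^{-1/2}V(1/u)$.
\end{proof}

\subsection{Exponents Less Than One}
So far we have used only that $\rho$ is definable. We now use that $\rho^2$ is comparable to a partial minimum of the least eigenvalue of a nonnegative analytic family of operators.

Let $\mathcal Y=(I-\Pi_d)\ell_2$. If $F(y,r)$, with $y\in\R^d$ and $r\in\mathcal Y$, takes values in the nonnegative self-adjoint operators on a Hilbert space, put
\[
\phi_F=\inf_{|w|=1}\langle Fw,w\rangle^{1/2}.
\]
We will work with families for which
\begin{equation}\label{L}
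|r-r'|\le C\big(\phi_F(y,r)+\phi_F(y,r')\big).
\end{equation}

Two elementary facts are needed. First, suppose $F$ and its first two derivatives are bounded on the $\tau_0$-neighborhood of a convex set. Then $\phi_F$ is Lipschitz on that set. Indeed, if $M$ is a strict bound and $f=\langle Fw,w\rangle$, then $0\le f-\tau|\nabla f|+M\tau^2/2$ for $0\le\tau<\tau_0$. The choice $\tau=\tau_0\sqrt{f/M}$ gives $|\nabla f|\le C\sqrt f$, uniformly in $w$.

Second, suppose $\phi_F$ is Lipschitz, satisfies (\ref{L}), and vanishes at $(y_0,r_0)$. Then
\begin{equation}\label{near}
\phi_F(y,r)\le\phi_F(y,r_0)\quad\text{implies}\quad|r-r_0|\le C|y-y_0|.
\end{equation}

\begin{secdefn}
A function $g\ge0$ is of matrix type at $y_0\in\R^d$ if one of the following holds.\\
(i) $g\asymp1$ near $y_0$.\\
(ii) There is an analytic family $F$ of nonnegative definite symmetric matrices on a product $U\times O$ of open balls centered at $(y_0,0)$, such that $F(y_0,0)=0$, $\phi_F$ is Lipschitz and satisfies (\ref{L}), and $g(y)\asymp\inf_{r\in O}\phi_F(y,r)$ near $y_0$.
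\end{secdefn}

\begin{seclem}\label{schur}
Let $U\subseteq\R^d$ and $O\subseteq\mathcal Y$ be open. Let $F$ be an analytic family of nonnegative operators on $U\times O$, each a positive multiple of the identity plus a compact operator (matrices are allowed). Assume $\phi_F$ is Lipschitz and satisfies (\ref{L}), and that
\[
g(y)=\inf_{r\in O}\phi_F(y,r)=\inf_{r\in O_0}\phi_F(y,r),\qquad y\in U,
\]
for some $O_0\subseteq O$ that is closed in $\mathcal Y$. Then $g$ is of matrix type at every point of $U$. In particular, $\rho$ is of matrix type at every point of $\R^d$.
\end{seclem}

\begin{proof}
The function $g$ is continuous, so (i) holds if $g(y_0)>0$. If $g(y_0)=0$, a minimizing sequence in $O_0$ is Cauchy by (\ref{L}), and its limit $r_0$ satisfies $\phi_F(y_0,r_0)=0$. By (\ref{near}), the infimum may be restricted to any given small ball about $r_0$ once $y$ is close enough to $y_0$.

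Zero is an isolated eigenvalue of $F(y_0,r_0)$ of finite multiplicity. Write $F$ in blocks with respect to this kernel and its orthogonal complement. Near $(y_0,r_0)$ we have $F_{11}\ge cI$, and the matrix $\widetilde F=F_{00}-F_{01}F_{11}^{-1}F_{10}$ is analytic and vanishes at $(y_0,r_0)$. With $w_1'=w_1+F_{11}^{-1}F_{10}w_0$,
\[
\langle Fw,w\rangle=\langle\widetilde Fw_0,w_0\rangle+\langle F_{11}w_1',w_1'\rangle.
\]
Hence $\widetilde F\ge0$ and $\phi_{\widetilde F}\asymp\phi_F$ near $(y_0,r_0)$. So $\phi_{\widetilde F}$ satisfies (\ref{L}) there, and it is locally Lipschitz by the first fact above. Translating $r_0$ to zero gives (ii).

For the last statement take $F(x)=(1+|x|^2)I-2A(x)$, where $x=y+r$, and $O=O_0=\mathcal Y$. For unit vectors,
\[
\langle F(x)h,h\rangle=\Delta(h)^2+|x-t(h)|^2.
\]
So $\phi_F$ is $1$-Lipschitz, and $g\asymp\rho$ by (\ref{rho}). Applying (\ref{key}) to all $T=A(x)$ with $|x|\le1$ gives
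\[
|t(h)-t(h')|\le C_0\big(|\Pi_d(t(h)-t(h'))|+\Delta(h)+\Delta(h')\big).
\]
Consequently
\[
|r-r'|\le(1+C_0)\big(|y+r-t(h)|+\Delta(h)+|y+r'-t(h')|+\Delta(h')\big).
\]
Taking the infimum over $h$ and $h'$ gives (\ref{L}).
\end{proof}

\begin{seclem}\label{blow}
Suppose $g$ satisfies (ii) at the origin. Then, for small $s\ne0$ and $\zeta\in(-2,2)^{d-1}$,
\[
g(s,s\zeta)\asymp|s|\,g_1(s,\zeta),
\]
where $g_1$ is of matrix type at every point $(0,\zeta)$.
\end{seclem}

\begin{proof}
By (\ref{near}) there is $K>0$ such that the infimum for $g(s,s\zeta)$ may be restricted to $|r|\le K|s|$. Since $F\ge0$ and $F(0,0)=0$, the power series of $F$ has no terms of degree less than two. So
\[
F_1(s,\zeta,r)=s^{-2}F\big((s,s\zeta),sr\big)
\]
extends analytically to $s=0$. For small $s_0$, it is nonnegative and bounded together with two derivatives when $|s|<2s_0$, $\zeta\in(-3,3)^{d-1}$ and $|r|<3K$. Hence $\phi_{F_1}$ is Lipschitz when $|s|<s_0$, $\zeta\in(-2,2)^{d-1}$ and $|r|<2K$.

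For $s\ne0$, division by $|s|$ shows that $F_1$ satisfies (\ref{L}) and that
\[
\inf_{|r|<2K}\phi_{F_1}(s,\zeta,r)=\inf_{|r|\le K}\phi_{F_1}(s,\zeta,r).
\]
Both facts extend to $s=0$ by continuity. Let $g_1$ be this infimum and apply Lemma \ref{schur}.
\end{proof}

\begin{seclem}\label{quant}
If $\kappa<1$ in (\ref{V}), then $m=0$ and $\kappa=1-1/k$ for an integer $k\ge1$.
\end{seclem}

\begin{proof}
By a \emph{chart} we mean an analytic map $\psi$ from a neighborhood of $0\in\R^d$ to $\R^d$, injective off a null set, together with a monomial $y^a$, such that almost everywhere near zero
\begin{equation}\label{chart}
|\det D\psi(y)|\asymp|y^a|^{d-1},\qquad\rho(\psi(y))\asymp|y^a|\,g(y),
\end{equation}
where $g$ is of matrix type at zero. We also require that either $a=0$ or the largest entry of $a$ occurs only once. Let $k(\psi)=\max_ja_j$. By Lemma \ref{schur}, every translation is a chart with $a=0$.

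If $k=k(\psi)\ge1$, then for every bounded neighborhood $U$ of zero and small $\e$,
\begin{equation}\label{mono}
\int_U|y^a|^{d-1}I(|y^a|\le\e)\,dy\asymp\e^{d-1+1/k}.
\end{equation}
To see this, suppose $a_1=k$. Integration in $y_1$ gives at most $2\e^{d-1+1/k}\prod_{j>1}|y_j|^{-a_j/k}$, which is integrable because $a_j<k$. For the lower bound, keep $y_2,\dots,y_d$ in a box on which none of them vanishes.

Suppose the function $g$ of a chart satisfies (ii). Substitute $y_i=s$ and $y_j=s\zeta_j$ for $j\ne i$, and move the origin to a point $(0,\zeta^0)$ with $\zeta^0\in[-1,1]^{d-1}$. The Jacobian gains the factor $|s|^{d-1}$, and $g$ is replaced by $|s|g_1$ by Lemma \ref{blow}. So (\ref{chart}) holds again with the monomial
\[
s^{1+a_1+\dots+a_d}\prod_{j\ne i,\ \zeta_j^0=0}\zeta_j^{a_j}.
\]
The exponent of $s$ exceeds every $a_j$. We have thus obtained a chart with a strictly larger value of $k$, which we call a \emph{successor} of $\psi$.

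Functions of matrix type are locally bounded. Therefore (\ref{chart}) and (\ref{mono}) give
\begin{equation}\label{lowerV}
V(\e)\ge c\,\e^{d-1+1/k(\psi)}
\end{equation}
for each chart with $k(\psi)\ge1$. Comparison with (\ref{V}) shows that $k(\psi)\le1/(1-\kappa)$. Let $k$ be the largest value of $k(\psi)$ over all charts. It is at least one, since the translation to a zero of $\rho$ has a successor.

We claim that every chart has a neighborhood $U$ of zero for which
\begin{equation}\label{upperV}
\vol\{\xi\in\psi(U):\rho(\xi)\le\e\}=O(\e^{d-1+1/k}).
\end{equation}
We use downward induction on $k(\psi)$. If $g$ satisfies (i), as it must when $k(\psi)=k$, then (\ref{upperV}) follows from (\ref{mono}); when $a=0$ the volume is zero for small $\e$. If $g$ satisfies (ii), the claim holds for all successors. For each $i$, finitely many of their neighborhoods cover the compact set $\{0\}\times[-1,1]^{d-1}$, and hence cover $(-s_1,s_1)\times[-1,1]^{d-1}$ for some $s_1>0$. Every sufficiently small $y$ is the image of such a point, with $i$ chosen so that $|y_i|$ is largest. This proves the claim.

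Finally, apply (\ref{upperV}) to finitely many translations whose neighborhoods cover the compact set $\{\rho\le1\}$. With (\ref{lowerV}) this gives $V(\e)\asymp\e^{d-1+1/k}$. By (\ref{V}), $\kappa=1-1/k$ and $m=0$.
\end{proof}

\end{document}
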